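# Randomized Algorithms below $2^n$ for the Traveling Salesman Problem and the Assignment Problem of Second Order with Degree up to $n^{1/2-\varepsilon}$ and Small Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Traveling Salesman Problem of Second Order (TSP2) and the Assignment Problem of Second Order (AP2), costs are charged for every three consecutive vertices. Fischer, Jäger, Lau and Molitor proved that both problems are $\mathcal{NP}$-hard and reduced TSP2 to a TSP with $3n^2$ vertices. This blow-up is too large to profit from the recent subexponential TSP algorithms. We reduce both problems, in subexponential time, to set partitioning with almost linearly many elements, and solve the resulting instances algebraically.

For integer costs in $[0,W]$ we obtain a randomized exact algorithm with running time $O(2^{(1-\delta)n}W^2)$ for a constant $\delta>0$. It requires that a constant fraction of the vertices have in-degree at most $n^{1/2-\varepsilon}$ or, more generally, distinguish at most that many kinds of predecessors. This covers all digraphs with at most $n^{3/2-\varepsilon}$ arcs, and complete digraphs with reload costs on at most $n^{1/2-\varepsilon}$ colors. For $n^{1+o(1)}$ arcs or $n^{o(1)}$ colors, the time is $O(2^{\delta n}W^2)$ for every $\delta>0$. The case of unrestricted instances remains open.

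**Keywords:** Traveling Salesman Problem of Second Order, Assignment Problem of Second Order, Reload Costs, Sparsification, Exact Algorithm.

**MSC 2020:** 90C27, 68Q25, 68W20

## 1 Introduction

In many sequencing tasks the price of a step depends on the step before. A vehicle pays for turning, a shipment pays for being reloaded from one carrier to another [10], and a position in a Permuted Markov model of order 2 depends on two earlier positions. Motivated by the last example, Fischer, Jäger, Lau and Molitor [9] introduced TSP2 and AP2, also known as the quadratic traveling salesman and quadratic cycle cover problems [18]. They showed that AP2 is $\mathcal{NP}$-hard [9, Theorem 3.2], by a construction with a linear number of arcs. To make TSP algorithms available for TSP2, they reduced it to a TSP with $3n^2$ vertices [9, Theorem 4.4].

Dynamic programming in the style of Bellman [4] and Held and Karp [12] solves both problems in time $2^nn^{O(1)}$; see [8], and [13] for a hypergraph version. We know of no better general bound.

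For the ordinary TSP much more is now known. After subexponential algorithms for 3-SAT were announced [2, 19], running time $2^{o(n)}$ was obtained for directed Hamiltonicity [14], for the TSP [11, 22], and for Set Cover with sets of size $o(\log n)$ [7]. Chen, Mao and Zhang [7] also solve Set Cover and Set Partitioning with sets of size at most $(\log n)/64$ in time $2^{(0.99949+o(1))n}$.

The direct ways of applying these results to second order do not reach far. With $3n^2$ vertices, the TSP bounds are much worse than $2^n$. Alternatively, one may cut the solution into paths of length $L$, as Krauthgamer and Trabelsi [17] do for Hamiltonicity, and guess the arc that enters each path. For in-degree $d$ this takes about $d^{n/L}$ guesses. That is affordable for $d=n^{o(1)}$, but for $L\le(\log n)/64$ it exceeds the saving of [7] already at $d=n^{0.00001}$.

The purpose of this paper is to reach $d=n^{1/2-\varepsilon}$. We use a parameter called the *memory* of a vertex, which is at most its in-degree plus one. For integer costs in $[0,W]$ we give randomized algorithms for TSP2 and AP2 with the following running times.

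- **Main result (Theorem 6.3).** If at least $\alpha n$ vertices have memory at most $n^{1/2-\varepsilon}$, the time is $O(2^{(1-\delta)n}W^2)$ with $\delta=\delta(\alpha,\varepsilon)>0$. The other vertices are unrestricted.
- **Small memory (Theorem 6.4).** For every $\delta>0$ there is $\gamma>0$ such that the time is $O(2^{\delta n}W^2)$ if all but $\gamma n$ vertices have memory at most $n^\gamma$.

The proofs are self-contained, but they build on earlier ideas.

- The exchange and container argument of Section 3 adapts [7, 14]. Its treatment of connectivity follows [14] and rests on [6].
- Labeling by words and replacing a shift by a local operator plus a low-rank correction is the mechanism of [19], which we know from the accounts in [7, 11]. It is related to the non-rigidity argument of [1].
- Vanishing squares in characteristic two go back to [16, 21], and [7] uses this characteristic for its saving at logarithmic set size.
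- We also use Behrend's spheres [3], a coding idea of Birk and Kol [5], random routing [20], and Koivisto's idea of reordering a subset dynamic program [15].

Two further steps are needed here. The information at the cuts is not guessed but sent through a network, which is evaluated together with the covering constraints. In addition, Lemma 5.2 provides a substitution that tolerates almost $n^2$ candidate paths.

Section 2 contains the definitions. Section 3 restricts the candidate paths, and Section 4 gives the reduction to set partitioning. The algebraic tools are developed in Section 5 and the algorithms in Section 6. Section 7 lists what remains open.

## 2 Notations and Definitions

Let $V$ be a set of $n$ vertices. The function $\log$ has base 2. Asymptotic notation may depend on the constants $\alpha,\varepsilon,\gamma$. We assume that $n$ is large, since small instances can be solved by dynamic programming.

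We use the Chernoff and Hoeffding bounds. In particular, a sum $X$ of independent $0/1$ variables satisfies
$$\Pr[X\ge 2\,\mathbb EX+t]\le e^{-t}. \tag{1}$$
For $1\le q\le m$, a set of at most $m$ elements has at most $(em/q)^q$ subsets of size at most $q$.

**TSP2 and AP2**

Let $W\ge1$ and $c:V^3\to\{0,\dots,W\}\cup\{\infty\}$, where triples with a repeated vertex cost $\infty$. AP2 asks for a permutation $\pi$ of $V$ minimizing $\sum_v c(v,\pi(v),\pi(\pi(v)))$. TSP2 requires in addition that $\pi$ is a single cycle. A solution is *feasible* if its cost is finite. In an instance on a digraph, $c(u,v,w)=\infty$ unless $(u,v)$ and $(v,w)$ are arcs.

A randomized algorithm *solves* the problem if it never returns an infeasible solution and, whenever a feasible solution exists, returns an optimal one with probability at least $2/3$.

**Memory**

For each $v$ the input contains a map $\chi_v:V\setminus\{v\}\to\{1,\dots,d_v\}$, with $d_v\le n$, such that
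$$c(u,v,w)=c(u',v,w)\quad\text{whenever }\chi_v(u)=\chi_v(u')\text{ and }w\notin\{u,u'\}.$$
We call $d_v$ the *memory* of $v$. An injective map is always possible. On a digraph all non-neighbors can share one value, so the in-degree plus one suffices. For *reload costs* the arcs are colored, and $c(u,v,w)$ is the length of $(v,w)$ plus a function of the two colors. Then the number of colors plus one suffices.

A *state* is a pair $(v,i)$ with $1\le i\le d_v$. Put $c((v,i),w):=c(u,v,w)$ for any $u\notin\{v,w\}$ with $\chi_v(u)=i$. If there is no such $u$, this value is $\infty$.

**Light vertices**

Given a threshold $d\ge1$, a vertex $v$ is *light* if $d_v\le d$. The number of light vertices is $\lambda$. Throughout, $\lambda\ge\alpha n$ for a constant $\alpha>0$.

## 3 Few Light Pieces Suffice for TSP2 and AP2

Let
$$L:=2\lceil(\log n)^{3/4}\rceil,\qquad k:=\lceil n/\log^2n\rceil .$$

An *open piece* consists of distinct vertices $v_0,\dots,v_\ell$ with $2\le\ell\le L$ and a *start state* $(v_0,i)$. It covers $v_0,\dots,v_{\ell-1}$, has length $\ell$, and has the *end state* $(v_\ell,\chi_{v_\ell}(v_{\ell-1}))$. Its cost is
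$$c((v_0,i),v_1)+\sum_{j=1}^{\ell-1}c(v_{j-1},v_j,v_{j+1}).$$
For AP2 we also allow *closed pieces*. These are cycles on $3$ to $L$ vertices, which cover their vertices and have their usual cost. Only pieces of finite cost are considered. A piece is *light* if it is closed or if both $v_0$ and $v_\ell$ are light.

An *assembly* is a set of pieces that covers each vertex exactly once and in which each start state is the end state of exactly one piece. Its open pieces therefore join into cycles. For TSP2 we require a single cycle.

An assembly defines a feasible solution of the same cost. Indeed, the predecessor $u$ of a start vertex $v_0$ satisfies $\chi_{v_0}(u)=i$. It is covered by another piece, so $u\ne v_1$ and $c(u,v_0,v_1)=c((v_0,i),v_1)$.

An assembly is *good* if it has at most $6n/L$ open pieces and its light pieces cover at least $\lambda-10n/L$ vertices.

**Lemma 3.1.** *Every feasible solution is defined by a good assembly.*

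*Proof.* Cycles with at most $L$ vertices become closed pieces. Divide every other cycle into segments of $L/2$ to $L$ vertices. This gives at most $2n/L$ segments. Start a new piece at the beginning of each segment.

In a segment with positions $0,\dots,\ell-1$, consider the light vertices at positions $2,\dots,\ell-2$. If there are at least three, also start new pieces at the first and the last of them. Each segment then yields at most three pieces, all of length at least 2. At most five of its light vertices lie outside light pieces. □

Number the pieces, and define the *weight* of the $i$-th piece as its cost plus $2^{-i}$. Different sets of pieces have different weights. For a feasible instance let $\mathcal A^*$ be the good assembly of least weight. It defines an optimal solution, and it has at least $(\alpha n-10n/L)/L\ge k$ light pieces.

A *fragment* is a set of $k$ light pieces that cover disjoint sets and whose end states are distinct. Its *boundary* $(Y,\Sigma,\Sigma')$ consists of the sets of covered vertices, start states and end states.

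- For AP2, a fragment is *minimal* if it has the least weight among the fragments with its boundary.
- For TSP2, a fragment $\mathcal B$ defines a bijection $\pi_{\mathcal B}:\Sigma\to\Sigma'$. It *fits* a bijection $\beta:\Sigma'\to\Sigma$ if $\beta\circ\pi_{\mathcal B}$ is a single cycle. It is *minimal* if, for some $\beta$, it is the fragment of least weight among those that have its boundary and fit $\beta$.

**Lemma 3.2.** *Any $k$ light pieces of $\mathcal A^*$ form a minimal fragment. There are at most $D^k$ minimal fragments, where*
$$D:=4\left(\frac{en}{kL}\right)^{L}\left(\frac{end}{k}\right)^2=d^2n^{o(1)}.$$

*Proof.* Replace $k$ light pieces of $\mathcal A^*$ by a fragment with the same boundary. For AP2 the result is again a good assembly. For TSP2, let $\beta(\sigma')$ be the first state of $\Sigma$ reached along the tour from $\sigma'\in\Sigma'$, possibly $\sigma'$ itself. The original pieces fit $\beta$, and the result is a good assembly whenever the new fragment fits $\beta$. The first claim follows from the choice of $\mathcal A^*$.

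We have $|Y|\le kL$, and the light vertices have at most $nd$ states. Hence there are at most $(D/4)^k$ boundaries. This settles AP2.

For TSP2 fix a boundary, and let $\mathcal B_1,\dots,\mathcal B_p$ be its minimal fragments in order of increasing weight. Let $\beta_j$ witness the minimality of $\mathcal B_j$. The $0/1$ matrix that records whether $\mathcal B_i$ fits $\beta_j$ is triangular with unit diagonal, so its rank over $\mathbb F_2$ is $p$.

Fix $\sigma_0\in\Sigma$ and count the pairs $(X,X')$ with
$$\sigma_0\in X\subseteq\Sigma,\qquad X'\subseteq\Sigma',\qquad \pi_{\mathcal B}(X)=X',\qquad\beta(X')=X.$$
If $\beta\circ\pi_{\mathcal B}$ has $t$ cycles, there are $2^{t-1}$ such pairs. This number is odd exactly when $\mathcal B$ fits $\beta$. So over $\mathbb F_2$ the matrix is a sum of at most $4^k$ matrices of rank at most one, and $p\le4^k$. □

**Theorem 3.3.** *In time $2^{o(n)}W^2$ one can compute $2^{o(n)}$ lists, each of at most $M:=2Dk=d^2n^{1+o(1)}$ pieces. If the instance is feasible, one list contains all light pieces of $\mathcal A^*$.*

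*Proof.* There are $n^{O(kL)}=2^{o(n)}$ sets of at most $k$ pieces, and $k!=2^{o(n)}$. Thus all minimal fragments can be found by enumeration.

Let $\deg(\mathcal T)$ be the number of minimal fragments containing a set $\mathcal T$ of pieces. For every $\mathcal T$ with $|\mathcal T|<k$ and $\deg(\mathcal T)>0$, output the list
$$\{P:\deg(\mathcal T\cup\{P\})\ge\deg(\mathcal T)/(2D)\}.$$
Since $\sum_P\deg(\mathcal T\cup\{P\})=k\deg(\mathcal T)$, it has at most $2Dk$ members.

Now choose a largest set $\mathcal T$ of at most $k$ light pieces of $\mathcal A^*$ with $\deg(\mathcal T)\le D^k(2D)^{-|\mathcal T|}$. The empty set qualifies. Lemma 3.2 gives $\deg(\mathcal T)\ge1$, and hence $|\mathcal T|<k$. By maximality, every light piece of $\mathcal A^*$ is in the list of $\mathcal T$. □

## 4 Reduction from TSP2 and AP2 to Set Partitioning

Fix one list $\mathcal L$ from Theorem 3.3. The construction has two constant parameters, an odd integer $r=2\rho+1\ge3$ and a number $0<\nu<1$. Choose a positive integer $B$ with $\nu(1+1/B)<1$. Let $Q$ be the largest multiple of $B$ with $r^Q\le n^\nu$, and put
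$$\Lambda:=\mathbb Z_r^Q,\qquad N:=|\Lambda|=\Theta(n^\nu).$$
The elements of $\Lambda$ are called *labels*. For integer arithmetic, including inner products and norms, we represent $\mathbb Z_r$ by $\{-\rho,\dots,\rho\}$.

Choose independent uniform labels $a(v)$ for the vertices, $h(P)$ for all pieces, and $g(\sigma)$ for the states. Define
$$I:=\{(h(P),v):P\in\mathcal L,\ P\text{ covers }v\}.$$

**Idea:** Each label selects some of the pieces assigned to it. The labels exchange start and end states over a network in order to check that the pieces form an assembly. Each bit sent over the network becomes one additional element, which must be covered either by its sender or by its receiver.

Divide the $Q$ coordinates into $B$ equal blocks, and let $\mathcal S$ consist of the nonzero labels supported in one block. For $b\in\Lambda$ and $S\in\mathcal S$ there is a *link* $(b,S)$ from $b$ to $b+S$.

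A *position* is a residue modulo $n$ for TSP2, and modulo $1$ for AP2. A *record* is a pair of a state and a position. An open piece of length $\ell$, placed at position $p$, has start record $(\sigma,p)$ and end record $(\sigma',p+\ell)$, where $\sigma,\sigma'$ are its start and end states.

A *load* is an integer vector indexed by the records, with $\ell_1$-norm at most
$$K:=\lceil6m_0\rceil,\qquad m_0:=\frac{6n}{LN^{1+1/B}}=n^{\Omega(1)}.$$
There are at most $n^3$ records, so we can encode the loads by distinct subsets of $\{1,\dots,\kappa\}$ with $\kappa=O(K\log n)$. The additional elements and their labels are
$$Z:=\{z_{b,S,i}:b\in\Lambda,\ S\in\mathcal S,\ 1\le i\le\kappa\},\qquad a(z_{b,S,i}):=b.$$

Let $\theta:=1/\sqrt{\log n}$. An *option* at $b$ consists of pieces $P$ with $h(P)=b$ that cover disjoint sets, a position for each open one, and a load for each link entering or leaving $b$. With $X$ denoting the set of covered vertices, it must satisfy three conditions.

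1. The sum of the outgoing loads minus the sum of the incoming loads equals the indicator vector of the start records minus the sum of the unit vectors of the end records.
2. We have $|X|\le(1+\theta)n/N$, and $(b,v)\in I$ for at least $(\lambda-\theta n)/N$ vertices $v\in X$.
3. We have $\sum_{v\in X}\langle b,a(v)\rangle\ge-n/N$.

Besides $X$, the option covers some elements of $Z$. For an outgoing link it covers the elements whose index $i$ belongs to the code of the load. For an incoming link it covers those whose index does not. Its cost is the total cost of its pieces.

A *partition* is a choice of one option at each label that covers every element of $V\cup Z$ exactly once.

**Remark 4.1.** *We have $|Z|=N|\mathcal S|\kappa=O(n(\log n)^{1/4})$. For $U\in\{V,Z\}$, an option covers at most $2|U|/N$ elements of $U$. An option is described by $O((n\log n)/N)$ bits, so there are $2^{o(n)}$ options.*

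Put $\Delta:=\lceil4LM/N^2+2\log^2n\rceil$.

**Lemma 4.2.** *With probability $1-o(1)$,*
$$|\{v:(b,v)\in I,\ a(v)=a\}|\le\Delta\quad\text{for all }a,b\in\Lambda, \tag{2}$$
$$\Big|\sum_{v\in V}a_j(v)\Big|\le n^{2/3}\quad\text{for all }1\le j\le Q. \tag{3}$$

*Proof.* By (1) and a union bound, with probability $1-o(1)$ each label receives at most $2M/N+\log^2n$ pieces of $\mathcal L$. It then occurs in at most $L$ times as many pairs of $I$. The vertex labels are independent of $I$, so a second application of (1) gives (2). Hoeffding's inequality gives (3). □

**Theorem 4.3.** *Every partition yields a feasible solution of the same cost. If $\mathcal L$ contains the light pieces of $\mathcal A^*$, then with probability $1-o(1)$ some partition has the cost of an optimal solution.*

*Proof.* In a partition, the two ends of each link choose the same load. Summing condition 1 over all labels shows that the start records and the end records agree as multisets. The start states are distinct, so the open pieces join into cycles. For TSP2, the positions force the length of each cycle to be divisible by $n$, so there is only one. Thus the pieces form an assembly.

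For the second claim use the pieces of $\mathcal A^*$, for TSP2 with their positions along the tour. The *route* from one label to another corrects the blocks in the order $1,\dots,B$. For each open piece $P$ with states $\sigma,\sigma'$, send the unit vector of its start record from $h(P)$ to $g(\sigma)$. Also send the negative unit vector of its end record from $h(P)$ to $g(\sigma')$. Let the load of a link be the sum of the vectors passing through it. The vectors cancel at their destinations, which gives condition 1.

A route between independent uniform labels uses a given link with probability $N^{-1-1/B}$, since this prescribes $B+1$ blocks of the two labels. The at most $6n/L$ routes of the start records are independent, and so are those of the end records. By (1), with probability $1-o(1)$ every link carries at most $3m_0$ routes of each kind. Hence all loads have norm at most $K$.

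The expected number of vertices covered at $b$ is $n/N$. The expected number covered at $b$ by light pieces is at least $(\lambda-\theta n/2)/N$. Both numbers are sums of independent variables in $[0,L]$. So condition 2 fails at $b$ with probability $\exp(-\Omega(\theta^2n/(NL)))$.

Given a choice of $h$ satisfying condition 2, the sum in condition 3 has at most $2n/N$ independent terms. They have mean zero and absolute value at most $\rho^2Q$. So condition 3 fails with probability $\exp(-\Omega(n/(NQ^2)))$. A union bound over the labels completes the proof. □

## 5 Splitting of Variables

Let $\mathbb F$ be a field of characteristic two with $n^2\le|\mathbb F|\le n^{O(1)}$ and $r\mid|\mathbb F|-1$. We compute in
$$\mathbb F[y][x_u:u\in V\cup Z]\,/\,(x_u^2:u\in V\cup Z).$$
In this ring every linear form in the $x_u$ has square zero. Expanding in a basis therefore shows that **a product of more than $s$ linear forms from a space of dimension $s$ vanishes**.

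Give each option $o$ an independent uniform coefficient $\xi_o\in\mathbb F$, and let
$$F_b:=\sum_{o\text{ at }b}\xi_o\,y^{\operatorname{cost}(o)}\prod_{u\text{ covered by }o}x_u .$$
Let $\Phi(y)$ be the coefficient of $\prod_{u\in V\cup Z}x_u$ in $\prod_bF_b$. Distinct partitions contribute distinct monomials of degree $N$ in the $\xi_o$. Thus the coefficient of $y^t$ in $\Phi$ is zero if no partition has cost $t$. Otherwise it is nonzero with probability at least $1-N/|\mathbb F|$, by the Schwartz–Zippel lemma.

To compute $\Phi$, we rewrite each variable $x_u$ of $F_b$ by an identity
$$x_u=f_{b,u}+m_{b,u},$$
called a *splitting*. Both summands are linear forms, in the variables of $V$ if $u\in V$ and in those of $Z$ if $u\in Z$. The forms $m_{b,u}$ are the *remainders*, and they will span a space of small dimension. Unless another splitting is specified, $f_{b,u}=x_u$ and $m_{b,u}=0$.

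### 5.1 Splitting along Shifts

Let $U\in\{V,Z\}$. A *bundle* is a set of pairs $(b,u)\in\Lambda\times U$ with distinct first entries and a common difference $b-a(u)$ in $\mathbb Z_r^Q$. The next lemma is a version of the mechanism of [19] in characteristic two.

**Lemma 5.1.** *Let $0<\tau<1$ and $R:=\lceil r\sqrt{2Q\ln(2/\tau)}\rceil$. For the pairs of a bundle one can compute splittings in polynomial time with the following properties. The remainders span a space of dimension at most $\tau N$. If $x_{u'}$ occurs in $f_{b,u}$, then $a(u')$ and $b$ differ in at most $R$ coordinates.*

*Proof.* Let $S$ be the common difference. Define the shift $\Pi_S$ on vectors indexed by $\Lambda$ by $(\Pi_S\mathbf x)_b=\mathbf x_{b-S}$. Let $\omega\in\mathbb F$ have order $r$. The vectors $(\omega^{-\langle t,a\rangle})_{a\in\Lambda}$, for $t\in\Lambda$, form a common eigenbasis of all shifts. The eigenvalue of $\Pi_S$ at $t$ is $\omega^{w(t)}$, where $w(t)=\sum_jw_j(t_j)$ and $w_j(t_j)\in\{0,\dots,r-1\}$ is the residue of $t_jS_j$.

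For uniform $t$, Hoeffding's inequality gives
$$\Pr[\,|w-\mathbb Ew|>R/2\,]\le2e^{-R^2/(2Qr^2)}\le\tau .$$
So there is an integer $w_0$ with $w_0\le w(t)\le w_0+R$ for all but at most $\tau N$ labels $t$. Whenever these inequalities hold, the binomial theorem shows that the eigenvalue equals
$$\varphi(t):=\omega^{w_0}\sum_{i=0}^R(\omega-1)^i\binom{w(t)-w_0}{i}.$$

Vandermonde's identity over the integers gives
$$\binom{w(t)-w_0}{i}=\sum_{i_0+\dots+i_Q=i}\binom{-w_0}{i_0}\prod_{j=1}^Q\binom{w_j(t_j)}{i_j}.$$
Hence $\varphi$ is a sum of functions that each depend on at most $R$ coordinates. By Fourier expansion, it is a linear combination of the functions $t\mapsto\omega^{\langle t,S'\rangle}$ in which $S'$ has at most $R$ nonzero coordinates. Let $A$ be the same combination of the shifts $\Pi_{S'}$. Then $E:=\Pi_S-A$ is diagonal in the eigenbasis and has rank at most $\tau N$.

Put $\mathbf x_{a(u)}:=x_u$ for the pairs $(b,u)$ of the bundle, and let all other entries of $\mathbf x$ be zero. Then $x_u=(A\mathbf x)_b+(E\mathbf x)_b$ is the required splitting. □

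### 5.2 Splitting along Spheres

When $I$ has almost $n^2$ pairs, Lemma 5.1 produces too many remainders. The following splitting moves the variables only slightly towards $b$, but needs a much smaller space.

**Lemma 5.2.** *Assume (2). For the pairs $(b,v)\in I$ one can compute splittings in polynomial time with the following properties. The remainders span a space of dimension at most $16^QN\Delta(\rho^2Q+1)^2$. If $x_{v'}$ occurs in $f_{b,v}$, then*
$$\langle b,a(v')\rangle\ge\langle b,a(v)\rangle+Q/2 .$$

*Proof.* The *key* of $(b,v)$ is $(a(v)+b,\ \|a(v)\|^2,\ \|b\|^2)$, computed over the integers with the Euclidean norm. There are at most $(2r)^Q(\rho^2Q+1)^2$ keys.

Fix a key, with first component $e$, and let $V'$ be the set of vertices in its pairs. Consider two of these pairs, $(b,v)$ and $(b',v')$, and write $a=a(v)$ and $a'=a(v')$. From $\|a\|=\|a'\|$ and $\|e-a\|=\|e-a'\|$ we get $\langle e,a\rangle=\langle e,a'\rangle$. Consequently
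$$\langle b,a'-a\rangle=\langle e-a,a'-a\rangle=\|a\|^2-\langle a,a'\rangle=\tfrac12\|a-a'\|^2 .$$
So the required inequality holds for all $v'\in V'$ outside the set
$$O:=\{v'\in V':\|a(v')-a\|^2\le Q\}.$$

An integer vector of squared norm at most $Q$ has $\ell_1$-norm at most $Q$. There are at most $2^Q\binom{2Q}{Q}\le8^Q$ such vectors. Within the key, $a'$ determines $b'$, so (2) gives $|O|\le8^Q\Delta$.

Choose distinct elements $\zeta_u\in\mathbb F$ for $u\in V$. Take a polynomial $p$ of degree less than $8^Q\Delta$ with $p(\zeta_v)=1$ and $p(\zeta_u)=0$ for $u\in O\setminus\{v\}$. Set
$$m_{b,v}:=\sum_{u\in V'}p(\zeta_u)x_u .$$
Then $f_{b,v}=x_v-m_{b,v}$ involves only $V'\setminus O$. All remainders for this key lie in the span of the forms $\sum_{u\in V'}\zeta_u^ix_u$ with $0\le i<8^Q\Delta$. Summing over the keys gives the dimension bound. □

## 6 Exact Algorithms for the TSP2 and the AP2

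### 6.1 The Common Scheme

Both algorithms have the following form.

**Pseudo-Code of the Algorithm**

```
1  Compute the lists of Theorem 3.3.
2  FOR each list
3      Choose the random labels and coefficients.
4      IF (2) and (3) hold
5          THEN Compute Φ.
6               IF Φ ≠ 0
7                   THEN Find a partition whose cost is the least exponent in Φ.
8  Output the cheapest solution found, or report that none was found.
```

By Theorems 3.3 and 4.3, Lemma 4.2 and the properties of $\Phi$, this solves the problem.

Line 7 reduces to polynomially many computations of $\Phi$ for subfamilies of the options. Indeed, $\Phi$ is linear in each $F_b$. If we halve the options at $b$, one half keeps the chosen coefficient nonzero. We repeat this until one option remains at each label. It therefore suffices to bound the time for line 5 by an argument that also applies to subfamilies.

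The element $z_{b,S,i}$ occurs only in $F_b$ and $F_{b+S}$. For fixed $S$ and $i$, the pairs $(b+S,z_{b,S,i})$ form a bundle. We apply Lemma 5.1 to these $|Z|/N$ bundles with $\tau=1/\log n$. The remainders span a space of dimension at most $|Z|/\log n$, and the radius is
$$R_Z=O\big(\sqrt{Q\log\log n}\big).$$
The splittings for $V$ are chosen in Sections 6.2 and 6.3, and their remainders will have dimension $n^{1-\Omega(1)}$. So all remainders lie in a space of dimension
$$s=O\big(n/(\log n)^{3/4}\big).$$

Substitute the splittings into $F_b$ and multiply out the forms $f_{b,u}$, leaving the remainders intact. Each resulting *term* is the product of a coefficient, some remainders, and some variables, which we call *direct*. The *type* of a term records, separately for $V$ and $Z$:

- the number of remainders;
- for each coordinate $j$ and each $t\in\mathbb Z_r$, the number of direct variables $x_u$ with $a_j(u)=t$.

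By Remark 4.1, all terms and their full expansions can be computed in time $2^{o(n)}W^2$.

A *profile* selects, for each label $b$, a type that occurs in $F_b$. There are $2^{O(N\log^2n)}=2^{o(n)}$ profiles. The polynomial $\Phi$ is the sum of their contributions, where for a given profile each $F_b$ is restricted to the terms of the selected type. A profile with more than $s$ remainders in total contributes zero and is discarded.

Fix one of the other profiles. A *run* chooses a term of the selected type at each label, and one variable from each remainder in these terms. Together with the direct variables, these choices must use each element of $V\cup Z$ exactly once. The contribution of the profile is a sum over its runs. In a run, the label $b(u)$ that uses $u$ is the *owner* of $u$.

For $U\in\{V,Z\}$, let $q_j^U$ be the number of direct $u\in U$ with $a_j(u)\ne b_j(u)$. This number is determined by the profile. If a run exists, Lemma 5.1 gives
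$$\sum_jq_j^Z\le R_Z|Z|. \tag{4}$$

**Lemma 6.1.** *Let $b_1,\dots,b_N$ be an order of the labels. Let $\mathcal G_1,\dots,\mathcal G_N$ be nonempty families of subsets of $V\cup Z$ with polynomial-time membership tests. Suppose that, in every run, the set owned by $b_1,\dots,b_i$ belongs to $\mathcal G_i$ for each $i$. Then the contribution of the profile can be computed in time $2^{o(n)}W^2\max_i|\mathcal G_i|$.*

*Proof.* Multiply the restricted factors in the given order. After step $i$, delete the monomials whose variable set is not in $\mathcal G_i$. This removes no run. Each factor has $2^{o(n)}$ monomials, and all coefficients are polynomials in $y$ of degree at most $nW$. □

For a set $J$ of coordinates, a *$J$-class* is the set of all labels with given values on $J$.

**Lemma 6.2.** *Let $U\in\{V,Z\}$, and suppose that each $J$-class is consecutive in the order. Let $U_i$ consist of the elements of $U$ whose label lies in a $J$-class contained in $\{b_1,\dots,b_i\}$. In every run, the subset of $U$ owned by $b_1,\dots,b_i$ differs from $U_i$ in at most*
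$$s+\sum_{j\in J}q_j^U+\frac{2|U|}{r^{|J|}}$$
*elements.*

*Proof.* Apart from at most $s+\sum_{j\in J}q_j^U$ elements, each element has its label in the same class as its owner. Such an element can lie in the symmetric difference only if this class is partly processed. At most one class is partly processed, and by Remark 4.1 it owns at most $2|U|/r^{|J|}$ elements of $U$. □

In both algorithms we choose $J$ such that
$$|J|=\lceil\log\log n\rceil,\qquad q_j^Z=O(R_Z|Z|/Q)\quad\text{for all }j\in J. \tag{5}$$
For $U=Z$, the bound of Lemma 6.2 is then $O(n(\log\log n)^{3/2}/(\log n)^{1/4})$, which is at most $q_0:=n/(\log n)^{1/5}$. The number of subsets of $Z$ within this distance of $Z_i$ is
$$2^{O(q_0\log\log n)}=2^{o(n)}. \tag{6}$$
It remains to control the subsets of $V$.

Below, $J$ and the order are computed from the profile alone. We show that they exist whenever there is a run. Profiles for which they do not exist can therefore be skipped.

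### 6.2 Memory up to $n^{1/2-\varepsilon}$

**Theorem 6.3.** *Let $0<\alpha\le1$ and $0<\varepsilon<1/2$, and put $\delta:=\alpha^22^{-16/\varepsilon}/1250$. Consider instances with integer costs in $[0,W]$ or $\infty$, in which at least $\alpha n$ vertices have memory at most $n^{1/2-\varepsilon}$. A randomized algorithm solves TSP2 and AP2 on these instances in time $O(2^{(1-\delta)n}W^2)$.*

*Proof.* Take $d=n^{1/2-\varepsilon}$ and $\nu=1-\varepsilon$. Let $r$ be the least odd integer with $r\ge2^{4/\varepsilon}$, so that $\rho\le2^{4/\varepsilon}$. Then
$$M=n^{2-2\varepsilon+o(1)},\qquad\Delta=n^{o(1)},\qquad16^Q\le N^\varepsilon .$$
Apply Lemma 5.2 to $I$. The remainders have dimension at most $N^{1+\varepsilon}n^{o(1)}\le n^{1-\varepsilon^2+o(1)}$, as required in Section 6.1.

*Choice of the coordinates.* Consider a profile that has a run. It determines the numbers
$$\Gamma_j:=\sum_{v\in V\text{ direct}}b_j(v)a_j(v)\le\rho^2n .$$
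Before the substitution, the inner products of the vertex labels with the labels of their options sum to at least $-n$, by condition 3. By condition 2, at least $\lambda-\theta n$ of these vertex occurrences belong to pairs of $I$. Each of them gains $Q/2$ when it is replaced by a direct variable. At most $s$ occurrences become remainders. Therefore
$$\sum_j\Gamma_j\ge-n+(\lambda-\theta n)\frac Q2-(\rho^2+1)sQ\ge\frac{\alpha Qn}{3}.$$

It follows that $\Gamma_j\ge\alpha n/6$ for at least $\eta Q$ coordinates, where $\eta:=\alpha/(6\rho^2)$. By (4), at least half of them also satisfy $q_j^Z\le2R_Z|Z|/(\eta Q)$. Choose $J$ among these, so that (5) holds, and fix one $j\in J$.

*Choice of the order.* For a $J$-class $C$, let $n_C$ be the number of vertices it owns. Let $\mu_C$ be the sum of $a_j(v)$ over the direct ones. Both numbers are determined by the profile, and $0<n_C\le2n/\log n$ by condition 2.

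The coordinate $b_j$ is constant on each class, so
$$\sum_C|\mu_C|\ge\frac{\Gamma_j}{\rho}\ge\frac{\alpha n}{6\rho}.$$
On the other hand, (3) gives $|\sum_C\mu_C|\le n^{2/3}+\rho s=o(n)$. Hence the positive $\mu_C$ sum to at least $\alpha n/(12\rho)-o(n)$.

Order the classes by decreasing $\mu_C/n_C$. Joining the partial sums of the vectors $(n_C,\mu_C)$ by line segments gives a concave function $\psi$ on $[0,n]$ with
$$\psi(0)=0,\qquad|\psi(n)|=o(n),\qquad\max\psi\ge\frac{\alpha n}{12\rho}-o(n).$$
By concavity, $\psi\ge\alpha n/(48\rho)-o(n)$ throughout $[n/4,3n/4]$.

*Number of vertex sets.* Let $A\subseteq V$ be owned by an initial part of this order in some run. The remainders and the partly processed class account for $o(n)$ vertices. Thus $(|A|,\sum_{v\in A}a_j(v))$ is within $o(n)$ of a point on the graph of $\psi$. It follows that
$$|A|\notin[n/3,2n/3]\qquad\text{or}\qquad\sum_{v\in A}a_j(v)\ge\frac{\alpha n}{49\rho}. \tag{7}$$

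For a uniformly random $A\subseteq V$, the first event has probability at most $2e^{-n/18}$. By (3), the second requires a deviation of at least $\alpha n/(50\rho)$ from the mean. Hoeffding's inequality bounds its probability by $\exp(-\alpha^2n/(1250\rho^4))$. So at most $3\cdot2^ne^{-\delta n}$ sets satisfy (7).

Let $\mathcal G_i$ consist of the sets whose part in $V$ satisfies (7) and whose part in $Z$ is within distance $q_0$ of $Z_i$. By (6) and Lemma 6.1, the total time over all profiles and lists is
$$2^{n+o(n)}e^{-\delta n}W^2=O(2^{(1-\delta)n}W^2).\qquad□$$

### 6.3 Memory up to $n^\gamma$

**Theorem 6.4.** *For every $\delta>0$ there is $\gamma>0$ with the following property. Consider instances with integer costs in $[0,W]$ or $\infty$, in which all but at most $\gamma n$ vertices have memory at most $n^\gamma$. A randomized algorithm solves TSP2 and AP2 on these instances in time $O(2^{\delta n}W^2)$.*

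*Proof.* Let $\gamma$ be small, and take $d=n^\gamma$, $r=3$ and $\nu=1/4$. By (2), the set $I$ is a disjoint union of at most $N\Delta$ bundles. Apply Lemma 5.1 to them with $\tau=n^{-3\gamma}$. Since $M=n^{1+2\gamma+o(1)}$, the remainders have dimension at most
$$\tau N^2\Delta\le n^{1-\gamma+o(1)}.$$
Since $Q\sim(\ln n)/(4\ln3)$, the radius is at most $16\sqrt\gamma\,Q$.

Consider a profile that has a run. By condition 2, at most $(\gamma+2\theta)n$ vertex occurrences do not belong to pairs of $I$. Hence
$$\sum_jq_j^V\le16\sqrt\gamma\,Qn+(\gamma+2\theta)Qn\le18\sqrt\gamma\,Qn .$$
Together with (4), this shows that at least $Q/2$ coordinates satisfy both $q_j^V\le72\sqrt\gamma\,n$ and $q_j^Z\le4R_Z|Z|/Q$. Choose $J$ among them as in (5), and choose $J'\subseteq J$ of size $\lceil\log(1/\gamma)\rceil$. Order the labels so that both the $J'$-classes and the $J$-classes are consecutive.

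Apply Lemma 6.2 with $J$ for $Z$ and with $J'$ for $V$. At each step, the owned vertices differ from a known set in at most $\gamma'n$ elements, where
$$\gamma':=72\sqrt\gamma\,\lceil\log(1/\gamma)\rceil+3\gamma .$$
By (6) and Lemma 6.1, the total time is $(e/\gamma')^{\gamma'n}2^{o(n)}W^2$. The claim follows because $\gamma'\to0$ as $\gamma\to0$. □

**Corollary 6.5.** *For integer costs in $[0,W]$ or $\infty$, randomized algorithms solve TSP2 and AP2 within the following times.*

1. *For each $\varepsilon>0$, the time is $O(2^{(1-\delta)n}W^2)$ with some $\delta=\delta(\varepsilon)>0$ on digraphs with at most $n^{3/2-\varepsilon}$ arcs. The same holds on arbitrary digraphs with reload costs on at most $n^{1/2-\varepsilon}$ colors.*
2. *For every $\delta>0$, the time is $O(2^{\delta n}W^2)$ on digraphs with $n^{1+o(1)}$ arcs. The same holds on arbitrary digraphs with reload costs on $n^{o(1)}$ colors.*

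*Proof.* With at most $n^{3/2-\varepsilon}$ arcs, half of the vertices have in-degree at most $2n^{1/2-\varepsilon}$. With $n^{1+o(1)}$ arcs and fixed $\gamma>0$, only $o(n)$ vertices have in-degree above $n^\gamma-1$. Now use the memory bounds of Section 2, together with Theorem 6.3 for a smaller $\varepsilon$ and Theorem 6.4. □

## 7 Summary and Future Research

In place of the polynomial reduction to $3n^2$ vertices in [9], we used a subexponential reduction to set partitioning on $O(n(\log n)^{1/4})$ elements. For integer costs of size $2^{o(n)}$, it gives randomized algorithms with base below 2 for TSP2 and AP2 whenever a constant fraction of the vertices have memory at most $n^{1/2-\varepsilon}$. The constant saving is small, and we make no claim of practical efficiency.

We have not broken the $2^n$ bound for all instances. In particular, general costs on a complete digraph are not covered. The exponent $1/2$ has a specific origin: a piece has two boundary states, so Theorem 3.3 leaves about $d^2n$ candidates, while Lemma 5.2 tolerates slightly fewer than $n^2$. It would be interesting to pass this threshold, to make the dependence on $W$ polylogarithmic, and to remove the randomness.
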